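\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ABA}{\mathrm{ABA}}
\newcommand{\ff}{\mathtt{f}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\ABAf}{\ABA^{\ff}}
\newcommand{\ABAd}{\ABA^{\dd}}
\newcommand{\ABAr}{\ABA^{\rr}}
\newcommand{\ABF}{\mathtt{ABF}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Val}{\mathbb{V}}
\newcommand{\omin}{\overline{\min}}
\newcommand{\lE}{<^{\min}_{\exists}}
\newcommand{\lA}{<^{\min}_{\forall}}
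\newcommand{\lO}{<^{\omin}_{\forall}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\naiv}{\mathsf{naiv}}
\newcommand{\stab}{\mathsf{stab}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\grou}{\mathsf{grou}}
\newcommand{\weak}{\mathrm{weak}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\size}[1]{\lVert #1\rVert}

\title{Eliminating Priorities from Assumption-Based Argumentation:\\ Polynomial Translations and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of translating finite assumption-based frameworks with priorities into frameworks without them, for the two kinds of defeat and the three liftings of Heyninck, Pardo and Stra{\ss}er. For direct defeat we give a polynomial translation under every lifting, which settles their two open cases and corrects the third. For reverse defeat, where their translation is exponential, we give polynomial translations under the existential lifting, for flat frameworks under every lifting, and for the naive and stable semantics. The target may be non-flat. For the remaining cases, with closed defeaters, we characterize by forbidden suborders the hereditary classes of priority orders that allow a polynomial translation. The negative half of this characterization assumes that the polynomial hierarchy does not collapse.
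\end{abstract}

\section{Introduction}

This paper asks when priorities can be removed from assumption-based argumentation ($\ABA$) \cite{BDKT} at polynomial cost. Heyninck, Pardo and Stra{\ss}er \cite{HPS} compare three systems. In $\ABAf$ every attack succeeds. In $\ABAd$ an attack from less preferred assumptions is ignored. In $\ABAr$, which generalizes $\ABA^+$ \cite{CT}, such an attack is reversed. A set of assumptions is compared with its target by one of three \emph{liftings}: $\lE$, $\lA$ or $\lO$.

The main translation theorem of \cite{HPS} (their Theorem~4) takes $\ABAd$ to $\ABAf$ under $\lO$. The other two liftings are left open for orders that are not total. A second translation takes $\ABAr$ to $\ABAd$ by making every conjunction of assumptions an assumption, so that $n$ assumptions become $2^n-1$.

We translate both systems into $\ABAf$ under all three liftings and for arbitrary priority orders. Along the way we show that the translation of \cite{HPS} for $\lO$ is incorrect as stated. For finite frameworks whose orders come from a hereditary class $\cC$, the table shows when a polynomial translation exists.

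\begin{center}
\small
\begin{tabular}{l|c|c}
 & naive, & admissible, complete,\\
 & stable & preferred, grounded\\ \hline
$\ABAd$, any lifting & yes & yes\\
$\ABAr$, $\lE$ & yes & yes\\
$\ABAr$, $\lA$ or $\lO$: flat, or defeaters need not be closed & yes & yes\\
$\ABAr$, $\lA$ or $\lO$: non-flat, closed defeaters & yes & iff $\cC$ is tame
\end{tabular}
\end{center}

\noindent Tameness is defined by explicit forbidden suborders, which differ for the two liftings. The ``only if'' assumes that the polynomial hierarchy does not collapse. The third row cannot be obtained by simulating the defeat relation: we prove, with no complexity assumption, that this requires size $2^{N^{\Omega(1)}}$ on some flat frameworks of size $N$.

\textbf{Outline of the paper:} Section~\ref{sec:aba} fixes the definitions and Section~\ref{sec:lift} analyses the liftings. Sections~\ref{sec:d} and~\ref{sec:r} translate $\ABAd$ and $\ABAr$. Section~\ref{sec:limits} proves the lower bounds and states the classification (Theorem~\ref{thm:main}). Section~\ref{sec:related} discusses earlier work.

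\section{Assumption-Based Argumentation}\label{sec:aba}

We work in the setting of \cite{HPS}, with the conventions listed in Remark~\ref{rem:conv}.

\begin{definition}[Assumption-based framework]
A \emph{framework} $\ABF=(\cL,\cR,Ab,\overline{\phantom{A}},\Val,\leq,\upsilon)$ consists of a countable set $\cL$ of sentences, a set $\cR$ of rules $X_1,\ldots,X_m\to X$ over $\cL$ with $m\geq 0$, a non-empty set $Ab\subseteq\cL$ of assumptions, a set $\overline{A}\subseteq\cL$ of contraries for each $A\in Ab$, a preorder $(\Val,\leq)$ of values, and a map $\upsilon:Ab\to\Val$. A framework \emph{without priorities} omits $\Val,\leq,\upsilon$. A framework is \emph{flat} if no rule has an assumption as its head.
\end{definition}

Only the strict part of $\leq$ will matter, so we identify equivalent values and treat $\Val$ as a partial order. We write $B<A$ for $\upsilon(B)<\upsilon(A)$. For a finite framework, $n=|Ab|$, and the size $\size{\ABF}$ is the sum of $|\cL|$, the lengths of the rules and the numbers $|\overline{A}|$.

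\begin{definition}[Deduction, closure]
A \emph{deduction} of $X$ is a finite tree of sentences with root $X$. Each node is either a leaf that is an assumption, or the head of a rule whose body lists the node's children. The \emph{support} of the deduction is the set of all assumptions in the tree, inner nodes included. We write $\Sigma\vdash X$ if $X$ has a deduction with support exactly $\Sigma$.

For $\cS\subseteq\cR$, a set $\Delta\subseteq Ab$ is \emph{$\cS$-closed} if it contains every assumption obtainable from it by forward chaining with $\cS$.
\end{definition}

\begin{definition}[Liftings]
For finite $\Sigma\subseteq Ab$, let $\min(\Sigma)$ be the set of $<$-minimal members of $\Sigma$, and let $\omin(\Sigma)=\{C\in\Sigma: B\not<C\text{ for some }B\in\min(\Sigma)\}$. Thus $\min(\Sigma)\subseteq\omin(\Sigma)$. For $\Sigma\neq\emptyset$:
\begin{center}
\begin{tabular}{lcl}
$\Sigma\lE A$ & iff & $B<A$ for some $B\in\min(\Sigma)$,\\[1mm]
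$\Sigma\lA A$ & iff & $B<A$ for all $B\in\min(\Sigma)$,\\[1mm]
$\Sigma\lO A$ & iff & $B<A$ for all $B\in\omin(\Sigma)$.
\end{tabular}
\end{center}
We write $\Sigma<A$ for the lifting in use, and set $\emptyset\not<A$.
\end{definition}

\begin{definition}[Attack, defeat]
Let $\Delta,\Theta\subseteq Ab$. The set $\Delta$ \emph{attacks} $A$ if $\Sigma\vdash X$ for some $\Sigma\subseteq\Delta$ and $X\in\overline{A}$. It does so \emph{weakly} if $\Sigma$ can be chosen with $\Sigma<A$, and \emph{strongly} if $\Sigma$ can be chosen with $\Sigma\not<A$. Let $\weak(\Delta)$ be the set of assumptions that $\Delta$ attacks weakly.
\begin{center}
\begin{tabular}{lcl}
$\Delta$ \emph{$\ff$-defeats} (or \emph{attacks}) $\Theta$ & iff & $\Delta$ attacks a member of $\Theta$,\\
$\Delta$ \emph{$\dd$-defeats} $\Theta$ & iff & $\Delta$ strongly attacks a member of $\Theta$,\\
$\Delta$ \emph{$\rr$-defeats} $\Theta$ & iff & $\Delta$ $\dd$-defeats $\Theta$ or $\Delta\cap\weak(\Theta)\neq\emptyset$.
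\end{tabular}
\end{center}
\end{definition}

\begin{definition}[Argumentation semantics]
Fix a defeat type $\xx\in\{\ff,\dd,\rr\}$, a lifting and $\cS\subseteq\cR$. A set $\Delta$ is \emph{conflict-free} if it does not defeat itself. It \emph{defends} $\Theta$ if it defeats every $\cS$-closed set that defeats $\Theta$. An $\cR$-closed conflict-free set $\Delta$ is
\begin{itemize}
\item \emph{naive} if it is maximal among the $\cR$-closed conflict-free sets;
\item \emph{stable} if it defeats $\{B\}$ for every $B\in Ab\setminus\Delta$;
\item \emph{admissible} if it defends itself, and \emph{preferred} if it is a maximal admissible set;
\item \emph{complete} if it is admissible and includes every set it defends, and \emph{grounded} if it is a minimal complete set.
\end{itemize}
We denote these families by $\xx\text{-}\sem^<_{\cS}(\ABF)$, where $\sem\in\{\naiv,\stab,\adm,\pref,\comp,\grou\}$.
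\end{definition}

All three defeat relations are monotone in both arguments. Hence only defended singletons need to be considered in the definition of completeness.

\begin{remark}\label{rem:conv}
We have fixed four points on which \cite{HPS} allows more than one reading. Closure concerns derived assumptions only, as in their examples. Empty supports are never weak, in line with the top value they assign to facts. In a reverse defeat the set compared with the target is the support, as in $\ABA^+$. Maximality of naive sets is taken among closed sets. Their additional quantification over $\cS$-closed subsets of $\Delta$ is redundant for $\cR$-closed $\Delta$, by monotonicity.
\end{remark}

\begin{definition}[Translation]\label{def:trans}
A \emph{translation} for $\xx$, $<$ and $\sem$ maps each pair $(\ABF,\cS)$ in its domain to a framework $\ABF'$ without priorities and a set $\cS'\subseteq\cR'$, such that $Ab\subseteq Ab'$ and
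\[
\xx\text{-}\sem^<_{\cS}(\ABF)=\{\Gamma\cap Ab:\ \Gamma\in\ff\text{-}\sem_{\cS'}(\ABF')\}.
\]
It has \emph{polynomial size} if $\size{\ABF'}$ is polynomially bounded in $\size{\ABF}$, whether or not $\ABF'$ can be computed efficiently.
\end{definition}

\section{Some considerations on the liftings}\label{sec:lift}

\subsection{Propagating values rule by rule}

The translation in \cite[Def.~10]{HPS} labels sentences with values and passes a minimal label from the body of each rule to its head. A labelled contrary of $A$ remains a contrary if its label is not below $\upsilon(A)$. Under a partial order this discards information that may be needed later.

\begin{example}\label{ex:counter}
Let $Ab=\{a,b,b',c\}$, where $b<a$, $b'<a$ and $b<c$ are the only comparabilities. The rules are $b,c\to s$ and $s,b'\to x$, and the only contrary is $x\in\overline{a}$. The support of $x$ is $\Sigma=\{b,b',c\}$. Since $b'$ is minimal and $b'\not<c$, we have $c\in\omin(\Sigma)$. As $c\not<a$, the attack is strong under $\lO$, and $\Sigma$ is $\dd$-stable.

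In the labelled framework, $s$ receives only the label $\upsilon(b)$. So $x$ can receive only $\upsilon(b)$ or $\upsilon(b')$, both below $\upsilon(a)$. Nothing attacks $a$, and the image of $\Sigma$ is not stable. Thus Theorem~4 in the arXiv version of \cite{HPS} fails. Propagating $\omin$ in place of $\min$ gives the same labels.
\end{example}

\subsection{Intervals of supports}

We shall instead fix in advance which assumptions a deduction must use and which it may use.

\begin{definition}[Interval, cover]
For $P\subseteq U\subseteq Ab$ with $P$ finite, the \emph{interval} $[P,U]$ consists of the finite sets $\Sigma$ with $P\subseteq\Sigma\subseteq U$. A \emph{strong cover} for $A$ is a countable family of intervals whose union consists of the finite $\Sigma\not<A$. A \emph{weak cover} is defined likewise with $\Sigma<A$.
\end{definition}

\begin{definition}[Tracking rules]
For $I=[P,U]$ take new sentences $\langle X,Q\rangle_I$ and $\langle r,i,Q\rangle_I$. The set $\cR_I$ contains the following rules, for all $r=(X_1,\ldots,X_m\to X)\in\cR$, $1\leq i\leq m$ and $Q,Q'\subseteq P$:
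\begin{align*}
B&\to\langle B,P\cap\{B\}\rangle_I &&\text{for }B\in U,\\
&\to\langle r,0,\emptyset\rangle_I,\\
\langle r,i-1,Q\rangle_I,\ \langle X_i,Q'\rangle_I&\to\langle r,i,Q\cup Q'\rangle_I,\\
\langle r,m,Q\rangle_I&\to\langle X,Q\rangle_I &&\text{if }X\notin Ab,\\
\langle r,m,Q\rangle_I,\ X&\to\langle X,Q\cup(P\cap\{X\})\rangle_I &&\text{if }X\in U.
\end{align*}
We abbreviate $\langle X,P\rangle_I$ to $X^I$. For finite frameworks $\cR_I$ has size $O(4^{|P|}\size{\ABF})$.
\end{definition}

\begin{lemma}\label{lem:track}
Let $\ABF'$ have assumptions $Ab'\supseteq Ab$ and contain the rules $\cR_I$. Suppose that the new sentences of $\cR_I$ are neither assumptions nor heads of other rules. For $\Gamma\subseteq Ab'$ and $\Delta=\Gamma\cap Ab$, the following are equivalent:
\begin{itemize}
\item[(1)] $X^I$ has a deduction in $\ABF'$ with support included in $\Gamma$;
\item[(2)] $X^I$ is obtained from $\Delta$ by forward chaining with $\cR_I$;
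\item[(3)] $\Sigma\vdash X$ in $\ABF$ for some $\Sigma\in I$ with $\Sigma\subseteq\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Cutting a deduction as in (1) at its topmost assumption nodes leaves only rules of $\cR_I$, which gives (2). The converse holds because no rule of $\cR_I$ has an assumption as its head.

The equivalence of (2) and (3) is the case $Q=P$ of the first of the following claims.
\begin{itemize}
\item $\langle X,Q\rangle_I$ is obtained iff $X$ has a deduction whose support lies in $\Delta\cap U$ and meets $P$ in exactly $Q$.
\item $\langle r,i,Q\rangle_I$ is obtained iff $X_1,\ldots,X_i$ have deductions whose supports lie in $\Delta\cap U$ and together meet $P$ in exactly $Q$.
\end{itemize}
Each of the five kinds of rule preserves the right-hand sides, which proves ``only if''. For ``if'', use induction on the deductions. An assumption leaf is handled by the first rule. At a node where $r$ is applied, the second and third rules collect the children, and the fourth or fifth adds the node itself.
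\end{proof}

\begin{lemma}\label{lem:strong}
Let $U_B=\{C\in Ab:C\not<B\}$. The following are strong covers for $A$:
\begin{center}
\begin{tabular}{ll}
for $\lE$: & $[\emptyset,U_A]$;\\[1mm]
for $\lA$: & $[\emptyset,\emptyset]$ and all $[\{B\},U_B]$ with $B\not<A$;\\[1mm]
for $\lO$: & $[\emptyset,\emptyset]$ and all $[\{B,C\},U_B]$ with $C\in U_B$, $B\not<C$ and $C\not<A$.
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
A finite set has a member below $A$ iff it has a minimal member below $A$. This gives the first line. Next, $B\in\min(\Sigma)$ iff $\Sigma\in[\{B\},U_B]$. A non-empty $\Sigma$ fails $\Sigma\lA A$ iff some such $B$ satisfies $B\not<A$. It fails $\Sigma\lO A$ iff there are such a $B$ and some $C\in\Sigma$, possibly $B$ itself, with $B\not<C$ and $C\not<A$.
\end{proof}

\begin{remark}\label{rem:poly}
In finite frameworks, attack and $\dd$-defeat are decidable in polynomial time by Lemmas~\ref{lem:track} and~\ref{lem:strong}. So is $\rr$-defeat of a singleton: $A\in\weak(\{B\})$ iff $B<A$ and some contrary of $A$ has a support in $[\{B\},\{B\}]$.
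\end{remark}

\subsection{Tame classes of orders}

Weak covers always exist, since one can take all $[\Sigma,\Sigma]$ with $\Sigma<A$. Whether they can be small depends on the order.

\begin{definition}[Tameness]
For $k\geq2$ define three partial orders by the following generating relations, where $1\leq i,j\leq k$:
\begin{center}
\begin{tabular}{lll}
$\mathsf{M}_k$: & elements $a,b_i,c_i$; & $b_i<a$ and $b_i<c_i$;\\
$\mathsf{K}_k$: & elements $a,b_i,c_i$; & $b_i<a$, and $b_i<c_j$ for $i\neq j$;\\
$\mathsf{N}_k$: & elements $a,c,b_i,d_i$; & $b_i<d_i<a$ and $b_i<c$.
\end{tabular}
\end{center}
A class $\cC$ of finite partial orders is \emph{hereditary} if it is closed under isomorphism and induced suborders. Every hereditary class is \emph{tame for $\lE$}. It is \emph{tame for $\lA$} if it omits some $\mathsf{M}_k$. It is \emph{tame for $\lO$} if it omits some $\mathsf{K}_k$ and some $\mathsf{N}_k$.
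\end{definition}

Each of these orders is an induced suborder of the next one in its family. Each contains an antichain of size $k$ and two mutually incomparable two-element chains. Hence the orders of any bounded width, and the interval orders, are tame for all liftings.

\begin{lemma}\label{lem:weak}
Let $\cC$ be tame for $<$. For finite frameworks with $\Val\in\cC$, weak covers can be computed in polynomial time, with $|P|$ bounded by a constant in every interval $[P,U]$.
\end{lemma}

\begin{proof}
Fix $A$ and put $a=\upsilon(A)$. Call an assumption \emph{low} if it is below $A$, and \emph{high} otherwise. For $\lE$, take the intervals $[\{B\},Ab]$ with $B$ low.

For the other liftings we use an observation. Let $k\geq 2$, and suppose that $b_i<c_j$ holds exactly when $i=j$, or exactly when $i\neq j$. By transitivity the $b_i$ form an antichain, and so do the $c_j$. Suppose also that the $b_i$ are low and the $c_j$ high. Then $c_j\not\leq b_i$, since $c_j$ is high. Moreover $a\not\leq c_j$, since some $b_i$ is not below $c_j$. So these values and $a$ induce $\mathsf{M}_k$ or $\mathsf{K}_k$, respectively.

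\smallskip\noindent\emph{The lifting $\lA$.} Let $\mathsf{M}_k\notin\cC$. For each non-empty set $P$ of fewer than $k$ low assumptions, take $[P,U]$, where $U$ consists of the low assumptions and those above some member of $P$. If $\Sigma\in[P,U]$, then no high member of $\Sigma$ is minimal, so $\Sigma<A$.

Conversely, let $\Sigma<A$. Then $\min(\Sigma)$ is low, and every high member of $\Sigma$ is above a member of $\min(\Sigma)$. Choose a minimal non-empty $P\subseteq\min(\Sigma)$ that retains the latter property. If $|P|\geq k$, minimality gives for each $b_i\in P$ a high $c_i$ that is above $b_i$ and above no other member of $P$. This yields $\mathsf{M}_k$. Hence $|P|<k$, and $\Sigma$ lies in the interval for $P$.

\smallskip\noindent\emph{The lifting $\lO$.} Let $\mathsf{K}_k,\mathsf{N}_k\notin\cC$. A non-empty $\Sigma$ satisfies $\Sigma<A$ iff every high member of $\Sigma$ is above all of $\min(\Sigma)$; in that case $\min(\Sigma)$ is low. For a set $H$ of high assumptions, let $L_H$ be the set of low assumptions that are below all of $H$. For $|H|<k$ and non-empty $P\subseteq L_H$ with $|P|\leq k^2$, take $[P,U]$ with
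\[
U=L_H\ \cup\ \{D\text{ low}: B<D\text{ for some }B\in P\}\ \cup\ \{C\text{ high}: B<C\text{ for all }B\in L_H\}.
\]
If $\Sigma\in[P,U]$, every member of $\Sigma\setminus L_H$ is above a member of $P$. So $\min(\Sigma)\subseteq L_H$, and therefore $\Sigma<A$.

Conversely, let $\Sigma<A$ and let $H_0$ be the set of its high members. Then $\min(\Sigma)\subseteq L_{H_0}$. Choose a minimal $H\subseteq H_0$ with $L_H=L_{H_0}$. For each $c_i\in H$ there is a low $b_i$ that is below all of $H\setminus\{c_i\}$ but not below $c_i$. Since $\mathsf{K}_k\notin\cC$, we get $|H|<k$.

Fix $C\in H$. A low $D\in\Sigma$ with $D\not<C$ lies outside $L_H$, so it is above a member of $\min(\Sigma)$. Choose a minimal $P_C\subseteq\min(\Sigma)$ that has a member below each such $D$. For each $b_i\in P_C$ there is then a low $d_i\not<C$ that is above $b_i$ and above no other member of $P_C$. As before, the $b_i$ and the $d_i$ form antichains. Since $b_i<C$, we have $d_j\not\leq b_i$. Since $C$ is high and $d_j\not<C$, the value of $C$ is incomparable with $a$ and with each $d_j$. So $|P_C|\geq k$ would yield $\mathsf{N}_k$.

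Let $P$ consist of all the $P_C$ and one arbitrary member of $\min(\Sigma)$. Then $|P|\leq(k-1)^2+1$ and $\Sigma\in[P,U]$. In total there are $(n+1)^{O(k^2)}$ intervals.
\end{proof}

\section{Translating $\ABAd$ into $\ABAf$}\label{sec:d}

\begin{definition}[Translation $\tau_\dd$]
The framework $\tau_\dd(\ABF)$ has the assumptions $Ab$. Its rules are $\cR$ and the rules $\cR_I$ for all intervals $I$ in the strong covers of Lemma~\ref{lem:strong}. The contraries of $A$ are the sentences $X^I$ with $X\in\overline{A}$ and $I$ in the strong cover for $A$.
\end{definition}

Here and below, the language of a constructed framework is extended by the sentences its rules and contraries mention.

\begin{example}[Cont'd]
In Example~\ref{ex:counter}, the strong cover for $a$ contains $I=[\{b',c\},Ab]$. The set $\{b,b',c\}$ derives $x^I$, so it attacks $a$ as required.
\end{example}

\begin{theorem}\label{thm:d}
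For every framework, lifting, $\cS\subseteq\cR$ and each of the six semantics,
\[
\dd\text{-}\sem^<_{\cS}(\ABF)=\ff\text{-}\sem_{\cS}(\tau_\dd(\ABF)).
\]
The translation preserves flatness. On finite frameworks it takes polynomial time. Its size is $O(n\size{\ABF})$ for $\lE$ and $\lA$, and $O(n^2\size{\ABF})$ for $\lO$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:track} and~\ref{lem:strong}, $\Delta$ attacks $A$ in $\tau_\dd(\ABF)$ iff it strongly attacks $A$ in $\ABF$. No new rule has its head in $\cL$, so closure and flatness are unaffected. The semantics depend only on closure and defeat. For the three liftings there are at most $n$, $n+1$ and $n^2+1$ different intervals, and each has $|P|\leq2$.
\end{proof}

\section{Translating $\ABAr$ into $\ABAf$}\label{sec:r}

Let $\tau_0(\ABF)$ be $\tau_\dd(\ABF)$ with each $A\in\weak(\{B\})$ added to the contraries of $B$. By the proof of Theorem~\ref{thm:d},
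\begin{equation}\label{eq:single}
\Delta\text{ attacks }B\text{ in }\tau_0(\ABF)\quad\text{iff}\quad\Delta\ \rr\text{-defeats }\{B\}\text{ in }\ABF.
\end{equation}
By Remark~\ref{rem:poly}, $\tau_0$ takes polynomial time on finite frameworks. It remains to deal with reverse defeats of sets that have no defeated member.

\subsection{Naive and stable semantics}

\begin{theorem}\label{thm:stable}
For $\rr$-defeat, every lifting, every $\cS\subseteq\cR$ and $\sem\in\{\naiv,\stab\}$, there is a translation that adds no assumptions, preserves flatness and takes polynomial time on finite frameworks.
\end{theorem}

\begin{proof}
In $\tau_0(\ABF)$, give each $A$ a new contrary $A^\dagger$. Add the rule $X,A\to A^\dagger$ for each original contrary $X$ of $A$, and put $\cS'=\cS$. Closure is unchanged. Every support of $A^\dagger$ contains $A$, so \eqref{eq:single} still holds for $B\notin\Delta$. A set attacks itself in the new framework iff it attacks itself in $\ABF$. Every attack is strong or weak, so this holds iff the set $\rr$-defeats itself. These facts determine the naive and stable sets.
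\end{proof}

\subsection{One marker for each assumption}

\begin{example}\label{ex:nonflat}
As in \cite{HPS}, let $Ab=\{p,q,r\}$ with $p<q<r$, the single rule $p,q\to x$, and the single contrary $x\in\overline{r}$. Then $\{r\}$ $\rr$-defeats $\{p,q\}$, but no singleton is $\rr$-defeated. A complete set would have to be $Ab$, which is not conflict-free. Flat frameworks without priorities always have a complete set \cite{BDKT}. So for the complete and grounded semantics, non-flat targets cannot be avoided.
\end{example}

In \cite{HPS} the reverse defeat is aimed at the conjunction $p\wedge q$. We observe that all conjunctions defeated by the same assumption can be merged into one.

\begin{definition}[Translation $\tau_\rr$]
Fix a weak cover for each $A\in Ab$. Extend $\tau_0(\ABF)$ by a new assumption $A^*$ for each $A$, whose only contrary is $A$. For each $I$ in the weak cover for $A$, add $\cR_I$ and the rules $X^I\to A^*$, where $X$ ranges over the original contraries of $A$. If $\cR'$ is the resulting set of rules, put $\cS'=\cS\cup(\cR'\setminus\cR)$.
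\end{definition}

In Example~\ref{ex:nonflat}, every closed set containing $p$ and $q$ now contains $r^*$, and so is attacked by $\{r\}$.

\begin{theorem}\label{thm:marker}
For every framework, lifting and $\cS\subseteq\cR$, the map $\tau_\rr$ is a translation for $\rr$-defeat and each $\sem\in\{\adm,\comp,\pref,\grou,\stab\}$. Except possibly for $\adm$, the map $\Gamma\mapsto\Gamma\cap Ab$ is a bijection between the extensions.

On finite frameworks with $\Val$ in a fixed tame class, the covers of Lemma~\ref{lem:weak} make $\tau_\rr$ computable in polynomial time. For $\lE$ its size is $O(n\size{\ABF})$.
\end{theorem}

\begin{proof}
Write $Z^*=\{A^*:A\in Z\}$, and consider $\Gamma=\Delta\cup Z^*$ with $\Delta,Z\subseteq Ab$. Lemma~\ref{lem:track} and \eqref{eq:single} give two facts.
\begin{itemize}
\item[(a)] $\Gamma$ is $\cS'$-closed iff $\Delta$ is $\cS$-closed and $\weak(\Delta)\subseteq Z$. The same holds for $\cR'$ and $\cR$.
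\item[(b)] $\Gamma$ attacks $B\in Ab$ iff $\Delta$ $\rr$-defeats $\{B\}$. It attacks $A^*$ iff $A\in\Delta$.
\end{itemize}
From (b) and the definition of $\rr$-defeat we get a third.
\begin{itemize}
\item[(c)] For $\Theta\subseteq Ab$, $\Gamma$ attacks $\Theta\cup\weak(\Theta)^*$ iff $\Delta$ $\rr$-defeats $\Theta$.
\end{itemize}
In particular, a closed $\Gamma$ is conflict-free iff $\Delta$ is conflict-free and $Z\cap\Delta=\emptyset$.

Let $\out(\Delta)$ be the set of all $A$ such that $\Delta$ $\rr$-defeats every $\cS$-closed set containing $A$. By (a) and (b), defence in the target need only be checked against the sets $\Theta\cup\weak(\Theta)^*$ with $\Theta$ $\cS$-closed. By (c), therefore, $\Gamma$ defends $\{B\}$ iff $\Delta$ defends $\{B\}$, and $\Gamma$ defends $\{A^*\}$ iff $A\in\out(\Delta)$.

A set $\rr$-defeats $\Delta$ iff it $\rr$-defeats a singleton in $\Delta$ or meets $\weak(\Delta)$. So $\Delta$ defends itself iff it defends its singletons and $\weak(\Delta)\subseteq\out(\Delta)$. Also, a closed conflict-free $\Delta$ is disjoint from $\out(\Delta)$. Consequently
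\[
\Delta\cup Z^*\text{ is admissible}\quad\text{iff}\quad\Delta\text{ is admissible and }\weak(\Delta)\subseteq Z\subseteq\out(\Delta),
\]
and every admissible $\Delta$ has such a $Z$. This settles $\adm$. Further, $\Delta\cup Z^*$ is complete iff $\Delta$ is complete and $Z=\out(\Delta)$. The map $\Delta\mapsto\Delta\cup\out(\Delta)^*$ preserves and reflects inclusion. It therefore matches the maximal admissible sets, and also the minimal complete sets.

By (a) and (b), $\Delta\cup Z^*$ is stable iff $\Delta$ is stable and $Z=Ab\setminus\Delta$. Here closure holds because a conflict-free $\Delta$ is disjoint from $\weak(\Delta)$.

The time bound follows from Lemma~\ref{lem:weak}. For $\lE$ there are at most $2n$ intervals in all, each with $|P|\leq1$, and $\tau_0$ adds at most $n^2$ contraries.
\end{proof}

\subsection{Flat frameworks with arbitrary orders}

In this subsection frameworks are finite. For orders that are not tame, $\tau_\rr$ can be superpolynomial even on flat frameworks, whatever covers are used (Theorem~\ref{thm:monotone}). We get around this by showing that, against an admissible set, it does not matter whether an attack is weak or strong.

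\begin{lemma}\label{lem:np}
Deciding whether $\Sigma\vdash X$ is in $\mathrm{NP}$. Hence so are weak attack and $\rr$-defeat.
\end{lemma}

\begin{proof}
Take a deduction of $X$ with support $\Sigma$ and as few nodes as possible. Mark one occurrence of each member of $\Sigma$. Suppose a node and a proper descendant carried the same sentence and had the same marks in their subtrees. Replacing the first subtree by the second would give a smaller deduction with support $\Sigma$. So every branch has at most $(|\Sigma|+1)|\cL|$ nodes.

Guess the union of the paths from the root to the marks, with the rules applied there. Check that the assumptions on these paths are exactly $\Sigma$. Check also that each premise left open (the root, if $\Sigma=\emptyset$) has a deduction with support included in $\Sigma$. The last check takes polynomial time by Lemma~\ref{lem:track}.
\end{proof}

Say that $\Delta$ \emph{answers} $\Theta$ if $\Delta$ $\dd$-defeats $\Theta$ or $\Theta$ attacks $\Delta$. This relation is monotone in both arguments, is decidable in polynomial time, and is implied by $\rr$-defeat.

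\begin{lemma}\label{lem:answer}
Let $\ABF$ be flat or let $\cS=\emptyset$, and consider $\rr$-defeat under any lifting. An admissible set $\rr$-defeats exactly the sets that it answers. Deciding admissibility is in $\mathrm{coNP}$.
\end{lemma}

\begin{proof}
Under the hypothesis, every set is $\cS$-closed. Let $\Delta$ be $\cR$-closed and conflict-free. Both properties can be tested in polynomial time, the second because it says that $\Delta$ does not attack itself. We claim that $\Delta$ is admissible iff
\begin{itemize}
\item[(i)] $\Delta$ $\rr$-defeats every $\subseteq$-minimal set that attacks $\Delta$, and
\item[(ii)] $\Delta$ answers $\{A\}$ for every $A\in\weak(\Delta)$.
\end{itemize}
Let $\Delta$ be admissible. It $\rr$-defeats its weak attackers by definition, and its strong attackers because it defends itself. This gives (i). For $A\in\weak(\Delta)$, the set $\{A\}$ $\rr$-defeats $\Delta$, which gives (ii).

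Now assume (i) and (ii). Every attacker of $\Delta$ includes a minimal one, so by (i) $\Delta$ $\rr$-defeats every set it answers. An $\rr$-defeater of $\Delta$ either attacks $\Delta$ or meets $\weak(\Delta)$. In both cases it is answered, using (ii) in the second. This proves the claim and the first assertion.

Let $\Theta$ be a minimal attacker of $\Delta$. Every deduction from within $\Theta$ of a contrary of a member of $\Delta$ has support exactly $\Theta$. So $\Delta$ $\rr$-defeats $\Theta$ iff $\Delta$ $\dd$-defeats $\Theta$ or $\Theta$ attacks some $A\in\Delta$ with $\Theta<A$. This condition can be tested in polynomial time, and so can the minimality of $\Theta$. Hence failure of (i) is in $\mathrm{NP}$. Failure of (ii) is in $\mathrm{NP}$ by Lemma~\ref{lem:np}.
\end{proof}

The next lemma turns such $\mathrm{coNP}$ tests into a framework. A Boolean circuit \emph{refutes} a family $\cA\subseteq\wp(Ab)$ if, for every $\Delta\subseteq Ab$, we have $\Delta\notin\cA$ iff the circuit accepts the characteristic vector of $\Delta$ together with some witness bits.

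\begin{lemma}\label{lem:compile}
Let $\cA\subseteq\wp(Ab)$. For each $B\in Ab$, let $\cD_B\subseteq\wp(Ab)$ be closed under supersets and contain every $\Delta\in\cA$ with $B\in\Delta$. From circuits refuting these families one can build, in polynomial time, a framework without priorities with the following properties for $\cS'=\cR'$.
\begin{itemize}
\item[(1)] Its admissible sets are exactly the sets $\Delta^+=\Delta\cup\{\lambda_0,\ldots,\lambda_{|\Delta|}\}$ with $\Delta\in\cA$, where $\lambda_0,\ldots,\lambda_n$ are new assumptions.
\item[(2)] Such a set $\Delta^+$ is complete iff $\Delta$ contains every $B\in Ab$ with $\Delta\in\cD_B$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Ab=\{B_1,\ldots,B_n\}$, and call the $B_i$ and $\lambda_j$ \emph{principal}. Put
\[
\cD_{\lambda_j}=\{\Delta\subseteq Ab:|\Delta|>j\}\cup\{\Delta\in\cA:|\Delta|=j\}.
\]
This is a slice function in the sense of \cite{Ber}. It is closed under supersets, and a refuting circuit is obtained by adding a counter to the circuit for $\cA$. So each principal $X$ has a circuit refuting $\cD_X$. Let all these circuits have inputs $z_1,\ldots,z_t$, of which the first $n$ encode $\Delta$. Replace constants by $z_1\vee\neg z_1$ or $z_1\wedge\neg z_1$, and push negations to the inputs, so that all gates are binary conjunctions or disjunctions.

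The framework has the principal assumptions and the \emph{auxiliary} assumptions $z_i^0$, $z_i^1$ and $\bot$. It has three groups of rules.
\begin{itemize}
\item Counting rules: $\to\theta_{i,0}$ and $\theta_{n,j}\to\lambda_j$ for $0\leq i,j\leq n$; and $\theta_{i-1,j}\to\theta_{i,j}$ and $\theta_{i-1,j-1},B_i\to\theta_{i,j}$ for $1\leq i,j\leq n$.
\item Gate rules: $G_1,G_2\to G$ for a gate $G=G_1\wedge G_2$, and $G_1\to G$ and $G_2\to G$ for $G=G_1\vee G_2$. The literals $z_i$ and $\neg z_i$ are read as $z_i^1$ and $z_i^0$.
\item Consistency rules: $z_i^0,z_i^1\to\bot$.
\end{itemize}
The contrary of a principal $X$ is the output of its circuit. The contrary of $\bot$ is the fact $\theta_{0,0}$. Each $z_i^e$ is a contrary of itself, and for $i\leq n$ the assumption $B_i$ is a further contrary of $z_i^0$.

A set $\Gamma$ is closed iff it includes $(\Gamma\cap Ab)^+$ and contains $\bot$ whenever it contains a pair $z_i^0,z_i^1$. A set containing an auxiliary assumption attacks itself. So let $\Gamma$ be a closed set of principal assumptions, and let $\Delta=\Gamma\cap Ab$. Every deduction of a circuit output uses an auxiliary assumption. Hence $\Gamma$ attacks exactly $\bot$ and the $z_i^0$ with $B_i\in\Delta$, and $\Gamma$ is conflict-free.

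\emph{Claim: for principal $X$, $\Gamma$ defends $\{X\}$ iff $\Delta\in\cD_X$.} If $\Delta\notin\cD_X$, take an accepted input $(e_1,\ldots,e_t)$ that encodes $\Delta$. Then $\{\lambda_0,z_1^{e_1},\ldots,z_t^{e_t}\}$ is closed, attacks $X$, and is not attacked by $\Gamma$. Conversely, let $\Theta$ be a closed attacker of $X$ that $\Gamma$ does not attack. Then $\Theta$ contains no pair $z_i^0,z_i^1$, and no $z_i^0$ with $B_i\in\Delta$. Set $z_i=0$ if $z_i^0\in\Theta$, and $z_i=1$ otherwise. All literals in $\Theta$ become true, so the circuit accepts. This input encodes a superset of $\Delta$ that lies outside $\cD_X$. Hence $\Delta\notin\cD_X$, and the claim is proved.

The set $\Gamma$ defends no auxiliary $Z$. If $\Gamma$ attacks $Z$, then $\Gamma$ itself is a closed attacker that it does not attack. Otherwise $\{\lambda_0,Z\}$ is one.

By the claim, $\Gamma$ defends every $\lambda_j$ with $j<|\Delta|$ and none with $j>|\Delta|$. It defends $\lambda_{|\Delta|}$ iff $\Delta\in\cA$, and in that case it also defends each member of $\Delta$. Since $\Gamma\supseteq\Delta^+$, this gives (1). The claim then gives (2).
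\end{proof}

\begin{theorem}\label{thm:flat}
Consider finite frameworks, with arbitrary orders, that are flat or have $\cS=\emptyset$. For $\rr$-defeat and every lifting there is a polynomial-time translation that works for all $\sem\in\{\adm,\comp,\pref,\grou\}$ and is bijective on extensions.
\end{theorem}

\begin{proof}
Let $\cA$ be the family of admissible sets. Let $\cD_B$ consist of the sets that answer every $\rr$-defeater of $\{B\}$. This family is closed under supersets, and membership in it is in $\mathrm{coNP}$ by Remark~\ref{rem:poly}. By Lemma~\ref{lem:answer}, membership in $\cA$ is in $\mathrm{coNP}$, and an admissible set lies in $\cD_B$ iff it defends $\{B\}$.

The standard simulation of polynomial-time verifiers by circuits yields refuting circuits in polynomial time. By Lemma~\ref{lem:compile}, $\Delta\mapsto\Delta^+$ is a bijection between the admissible sets and between the complete sets. It preserves and reflects inclusion, so it also matches the preferred sets and the grounded sets.
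\end{proof}

\section{Limits on translating $\ABAr$ into $\ABAf$}\label{sec:limits}

\subsection{A family of hard frameworks}

Let $\cC$ be a hereditary class that is not tame for $<$. Then either the lifting is $\lA$ and $\cC$ contains every $\mathsf{M}_k$, or it is $\lO$ and $\cC$ contains every $\mathsf{K}_k$ or every $\mathsf{N}_k$. We treat the three cases together.

Fix variables $x_1,\ldots,x_m,y_1,\ldots,y_m$. Let $\gamma$ range over all clauses with one to three literals in these variables. A formula $\varphi$ is a set of such clauses, and an assignment is identified with its set of true literals. Deciding whether $\forall x\exists y\,\varphi$ is true is $\Pi^p_2$-complete \cite{Sto}. The following framework depends on $m$ but not on $\varphi$.

\begin{definition}[The framework $\ABF_m$]
The assumptions are $A$ and $g$, the \emph{selectors} $\on_\gamma$ and $\off_\gamma$, one $u_\ell$ for each $x$-literal $\ell$, and $s_\ell,t_\ell$ for each $y$-literal $\ell$. The rules are
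\begin{center}
\begin{tabular}{ll}
$u_\ell\to p_i$ for $\ell\in\{x_i,\neg x_i\}$; & $s_\ell\to p_i'$ for $\ell\in\{y_i,\neg y_i\}$;\\[1mm]
$\on_\gamma\to q_\gamma$ and $\off_\gamma\to q_\gamma$; & $\off_\gamma\to q'_\gamma$;\\[1mm]
$u_\ell\to q'_\gamma$ for $x$-literals $\ell\in\gamma$; & $t_\ell\to q'_\gamma$ for $y$-literals $\ell\in\gamma$;\\[1mm]
$g,p_1,\ldots,p_m,(q_\gamma)_\gamma\to h$; & $h,p'_1,\ldots,p'_m,(q'_\gamma)_\gamma\to h'$;
\end{tabular}
\end{center}
together with the \emph{closure rules} $\to A$, $g\to s_\ell$ and $g\to t_\ell$.

Put $\overline{A}=\{h,h'\}$. The selectors $\on_\gamma$ and $\off_\gamma$ are each other's only contrary. Every other assumption is its own only contrary.

The order is one of the following, with its indices identified with the $2m$ $y$-literals. All assumptions not listed have value $a$.
\begin{center}
\begin{tabular}{c|c|ccc}
order & lifting & $\upsilon(s_\ell)$ & $\upsilon(t_\ell)$ & $\upsilon(g)$\\ \hline
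$\mathsf{M}_{2m}$ & $\lA$ & $b_\ell$ & $c_\ell$ & $a$\\[1mm]
$\mathsf{K}_{2m}$ & $\lO$ & $b_\ell$ & $c_{\neg\ell}$ & $a$\\[1mm]
$\mathsf{N}_{2m}$ & $\lO$ & $b_\ell$ & $d_\ell$ & $c$
\end{tabular}
\end{center}
\end{definition}

We have $\size{\ABF_m}=O(m^3)$. Every support of $h$ has a minimal member of value $a$, so attacks through $h$ are strong. A deduction of $h'$ uses each $p_i'$ exactly once. Its support therefore consists of $g$, some assumptions of value $a$, the $s_\ell$ for $\ell$ in one total $y$-assignment $\sigma$, and the $t_\ell$ for $\ell$ in some set $T$ of $y$-literals.

\begin{lemma}\label{lem:gadget}
Such a support $\Sigma$ satisfies $\Sigma<A$ iff $T\subseteq\sigma$.
\end{lemma}

\begin{proof}
Let $T\subseteq\sigma$. In all three cases $\min(\Sigma)=\{s_\ell:\ell\in\sigma\}$, and these assumptions are below $A$. This settles $\mathsf{M}_{2m}$. In $\mathsf{K}_{2m}$, every other member of $\Sigma$ is above all of them, because $\neg\ell\notin\sigma$ for $\ell\in T$. In $\mathsf{N}_{2m}$, the members not below $A$ have value $a$ or $c$, and so are above all of them. Hence $\Sigma<A$.

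Now let $\ell\in T\setminus\sigma$, so that $s_\ell\notin\Sigma$ and $s_{\neg\ell}\in\Sigma$. In $\mathsf{M}_{2m}$, $t_\ell$ is minimal and not below $A$. In $\mathsf{K}_{2m}$, $s_{\neg\ell}$ is minimal and not below $t_\ell$, so $t_\ell\in\omin(\Sigma)$, while $t_\ell\not<A$. In $\mathsf{N}_{2m}$, $t_\ell$ is minimal and not below $g$, so $g\in\omin(\Sigma)$, while $g\not<A$.
\end{proof}

Let $\Delta_\varphi=\{A\}\cup\{\on_\gamma:\gamma\in\varphi\}\cup\{\off_\gamma:\gamma\notin\varphi\}$. For a total $x$-assignment $\rho$, let $\Theta_{\varphi,\rho}$ consist of $\Delta_\varphi$, $g$, all $s_\ell$ and $t_\ell$, and the $u_\ell$ with $\ell\in\rho$. Within this set, $q'_\gamma$ can be deduced for $\gamma\in\varphi$ only from some $u_\ell$ or $t_\ell$ with $\ell\in\gamma$. For $\gamma\notin\varphi$ it follows from $\off_\gamma$. So Lemma~\ref{lem:gadget} gives, with or without the closure rules,
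\begin{equation}\label{eq:sat}
A\in\weak(\Theta_{\varphi,\rho})\quad\text{iff}\quad\rho\cup\sigma\text{ satisfies }\varphi\text{ for some $y$-assignment }\sigma.
\end{equation}

\begin{lemma}\label{lem:hard}
Consider $\ABF_m$ with $\rr$-defeat and $\cS=\cR$. No proper superset of $\Delta_\varphi$ is conflict-free. If $\forall x\exists y\,\varphi$ is true, then $\Delta_\varphi$ is complete. If it is false, then no subset of $\Delta_\varphi$ is admissible.
\end{lemma}

\begin{proof}
Call a selector \emph{wrong} if it is not in $\Delta_\varphi$. Every assumption outside $\Delta_\varphi$ is a wrong selector or its own contrary, which proves the first assertion. The set $\Delta_\varphi$ is closed and conflict-free. It attacks exactly the wrong selectors, and $\weak(\Delta_\varphi)=\emptyset$. No selector is ever attacked weakly. Thus $\Delta_\varphi$ $\rr$-defeats $\Theta$ iff $\Theta$ contains a wrong selector or $A\in\weak(\Theta)$.

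Suppose the formula is true. Let $\Theta$ be a closed $\rr$-defeater of $\Delta_\varphi$ with no wrong selector. Then $\Theta$ attacks $A$, so it includes a support of $h$. Hence it contains $g$, all selectors of $\Delta_\varphi$, and the $u_\ell$ of some total assignment $\rho$. Being closed, it includes $\Theta_{\varphi,\rho}$. By \eqref{eq:sat}, $\Delta_\varphi$ $\rr$-defeats $\Theta$. So $\Delta_\varphi$ is admissible.

It defends no wrong selector, since it defeats that selector and does not defeat itself. Any other $X\notin\Delta_\varphi$ is defeated by the closure of $\{X\}$. That closure contains no selector, so it does not attack $A$, and $\Delta_\varphi$ does not $\rr$-defeat it. Thus $\Delta_\varphi$ is complete.

Suppose the formula is false, and let $\rho$ have no satisfying extension. The set $\Theta_{\varphi,\rho}$ is closed and strongly attacks $A$ through $h$. By \eqref{eq:sat}, neither $\Delta_\varphi$ nor any of its subsets $\rr$-defeats it. Every closed set contains $A$, so no subset of $\Delta_\varphi$ is admissible.
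\end{proof}

\subsection{The classification}

We use Yap's theorem \cite{Yap}: if $\Pi^p_i\subseteq\Sigma^p_i/\mathrm{poly}$ for some $i\geq1$, then $\Sigma^p_{i+2}=\Pi^p_{i+2}$. Treating a small translation as an advice string is a standard method in succinctness proofs; see \cite{GKPS}.

\begin{theorem}[Classification]\label{thm:main}
Fix $\xx\in\{\dd,\rr\}$, one of the three liftings $<$, one of the six semantics $\sem$, and a hereditary class $\cC$. Consider finite frameworks with $\Val\in\cC$.
\begin{itemize}
\item[(1)] If $\xx=\dd$, or $\sem\in\{\naiv,\stab\}$, or $\cC$ is tame for $<$, then there is a polynomial-time translation for all $\cS\subseteq\cR$.
\item[(2)] In every case there is a polynomial-time translation for the inputs that are flat or have $\cS=\emptyset$.
\item[(3)] If none of the conditions in (1) holds, then there is no polynomial-size translation for $\cS=\cR$, unless $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$ and the polynomial hierarchy collapses.
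\end{itemize}
\end{theorem}

\begin{proof}
Parts (1) and (2) are Theorems~\ref{thm:d}--\ref{thm:flat}. For (3), suppose a polynomial-size translation exists, and let $(\ABF'_m,\cS'_m)$ be the image of $\ABF_m$. We claim that $\forall x\exists y\,\varphi$ is true iff the image has
\begin{center}
\begin{tabular}{ll}
an admissible $\Gamma$ with $\Gamma\supseteq\Delta_\varphi$, & when $\sem\in\{\adm,\pref\}$;\\
a complete $\Gamma$ with $\Gamma\cap Ab\subseteq\Delta_\varphi$, & when $\sem\in\{\comp,\grou\}$.
\end{tabular}
\end{center}

Suppose the formula is true. By Lemma~\ref{lem:hard}, $\Delta_\varphi$ is complete and preferred, and it includes a grounded set. Definition~\ref{def:trans} then supplies $\Gamma$.

Conversely, suppose $\Gamma$ exists. If $\sem=\pref$, enlarge it to a preferred set. If $\sem=\grou$, shrink it to a grounded set. Now $\Gamma\cap Ab$ is a $\sem$-extension of $\ABF_m$, and so is admissible. In the first line it equals $\Delta_\varphi$, since no proper superset of $\Delta_\varphi$ is conflict-free. In both lines, then, some subset of $\Delta_\varphi$ is admissible. By Lemma~\ref{lem:hard} the formula is true.

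Without priorities, closure and attack are decidable in polynomial time, so defence is in $\mathrm{coNP}$. We can therefore guess $\Gamma$ and verify the stated condition with an $\mathrm{NP}$ oracle. Taking $(\ABF'_m,\cS'_m)$ as advice, a $\Pi^p_2$-complete problem lies in $\Sigma^p_2/\mathrm{poly}$. Yap's theorem gives the collapse.
\end{proof}

\begin{remark}
An unconditional version of (3) would imply $\mathrm{NP}\neq\mathrm{coNP}$. Indeed, if $\mathrm{NP}=\mathrm{coNP}$, then Lemma~\ref{lem:np} puts admissibility and defence in $\mathrm{coNP}$ for all finite frameworks. Lemma~\ref{lem:compile} then applies with $\cD_B$ the family of sets that defend $\{B\}$.
\end{remark}

\subsection{Translations that simulate defeat}

Let $\ABF$ be flat, and let $\ABF'$ be a framework without priorities with $Ab\subseteq Ab'$. Say that $(\ABF',\cS')$ \emph{simulates $\rr$-defeat} if, for all $\Delta,\Theta\subseteq Ab$, $\Delta$ $\rr$-defeats $\Theta$ iff the least $\cS'$-closed superset of $\Delta$ attacks that of $\Theta$. By facts (a) and (c) in the proof of Theorem~\ref{thm:marker}, $\tau_\rr$ has this property.

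We use the theorem of Alon and Boppana \cite{AB}: for $\kappa=\lfloor\frac14(v/\log v)^{2/3}\rfloor$, monotone circuits that detect a $\kappa$-clique in a graph on $v$ vertices have size $\exp(\Omega((v/\log v)^{1/3}))$.

\begin{theorem}\label{thm:monotone}
Let $\cC$ be hereditary and not tame for $<$. There are flat frameworks with $\Val\in\cC$, of arbitrarily large size $N$, for which every framework simulating $\rr$-defeat has size $2^{N^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
Given a graph $G$ on $v$ vertices, take variables $y_{i,w}$ for $i\leq\kappa$ and vertices $w$. Let $\varphi_G$ contain the clauses $\bigvee_w y_{i,w}$, split into clauses of length three with auxiliary variables. Let it also contain $\neg y_{i,w}\vee\neg y_{j,w'}$ whenever $i\neq j$ and $ww'$ is not an edge, including the case $w=w'$. This formula has $m=O(v^2)$ variables, all of them $y$-variables. It is satisfiable iff $G$ has a $\kappa$-clique.

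Delete the closure rules from $\ABF_m$. The result is flat and has size $N=O(v^6)$. Fix any $\rho$. The set $\{A\}$ attacks nothing, so by \eqref{eq:sat} it $\rr$-defeats $\Theta_{\varphi_G,\rho}$ iff $G$ has a $\kappa$-clique. Membership of an assumption in $\Theta_{\varphi_G,\rho}$ is either independent of $G$ or equivalent to the presence of one edge.

Let $(\ABF',\cS')$ simulate $\rr$-defeat, and let $Z$ be the set of assumptions attacked by the closure of $\{A\}$. Then $G$ has a $\kappa$-clique iff the closure of $\Theta_{\varphi_G,\rho}$ meets $Z$. Unrolling $|\cL'|$ rounds of forward chaining gives a monotone circuit of size $O(\size{\ABF'}^2)$ for this test. The bound of Alon and Boppana completes the proof.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{HPS}, to which the three systems, the liftings and the parameter $\cS$ are due. So are two ideas on which we build: encoding priorities in annotated copies of sentences, and aiming reverse defeats at derived assumptions. Theorem~\ref{thm:d} replaces their Theorem~4 and covers the two liftings left open there. Theorem~\ref{thm:marker} uses $2n$ assumptions where their conjunction construction uses $2^n-1$. Their construction is stated for four semantics at once, whereas our translations of $\ABAr$ depend on the semantics. In particular, we treat naive sets separately.

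\paragraph{On the relation to algorithms for $\ABA^+$.}
Reverse defeat in $\ABA$ was introduced by \v{C}yras and Toni \cite{CT}, with the lifting $\lE$. For flat frameworks under that lifting, Lehtonen, Wallner and J\"arvisalo \cite{LWJ,LWJ2} show that defeat is decidable in polynomial time, that verifying admissibility is $\mathrm{coNP}$-complete, and that credulous acceptance under admissible sets is $\Sigma^p_2$-complete. Their answer set encodings restrict deductions to assumptions not below the target, test whether a given assumption occurs in a deduction, and treat reverse defeats of singletons separately. Our intervals for $\lE$ and the framework $\tau_0$ use these three ideas.

Lemma~\ref{lem:answer} extends their $\mathrm{coNP}$ upper bound to the two universal liftings. It needs a different argument, because by \eqref{eq:sat} and Lemma~\ref{lem:np} defeat is $\mathrm{NP}$-complete there. For non-flat frameworks with closed defeaters, Lemmas~\ref{lem:np} and~\ref{lem:hard} show that verifying admissibility under these liftings is $\Pi^p_2$-complete.

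\paragraph{On the relation to expressiveness results.}
Dimopoulos et al.\ \cite{HYPAF} capture $\ABA^+$ by abstract frameworks with set-to-set attacks, whereas our target is $\ABA$ itself. Berthold, Rapberger and Ulbricht \cite{BRU} characterize families of extensions realizable by flat finite frameworks with and without preferences. Our concern is the size of such a realization when auxiliary assumptions and non-flat rules are allowed. The complexity of non-flat $\ABA$ without priorities is studied in \cite{DNT,CHT}. The guess-and-check bound in the proof of Theorem~\ref{thm:main} is standard from that work, and letting attackers guess truth assignments, as in Lemma~\ref{lem:compile}, is a familiar device from hardness proofs.

\section{Conclusion}

Priorities can be eliminated from both $\ABAd$ and $\ABAr$ under all three liftings. For finite frameworks, the cost of doing so is as follows.

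\smallskip\noindent
(1) Direct defeat needs no new assumptions, and increases the size by a factor of $O(n^2)$.

\smallskip\noindent
(2) Reverse defeat can be eliminated in polynomial time under the lifting of $\ABA^+$, for the naive and stable semantics, and whenever the framework is flat or defeaters need not be closed. For flat frameworks under the universal liftings, the extensions have a polynomial translation although the defeat relation has no polynomial simulation.

\smallskip\noindent
(3) For non-flat frameworks with closed defeaters, the universal liftings and the four admissibility-based semantics, a hereditary class of orders allows a polynomial translation exactly when it is tame, provided the polynomial hierarchy does not collapse.

\smallskip
We have not determined whether the factors $n$ and $n^2$ in Theorem~\ref{thm:d}, or the exponents in Lemma~\ref{lem:weak}, are optimal.

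\end{document}
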